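\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\dup}{\delta_{\mathrm{up}}}
\newcommand{\dlow}{\delta_{\mathrm{low}}}

\title{Nested variational inequalities without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested variational inequality is posed on the solution set of a second
variational inequality. Lampariello, Priori and Sagratella gave a projection
method whose limit points solve it when both maps are monotone and Lipschitz
continuous. We reach the same conclusion, with a different projection method,
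for continuous maps that satisfy Minty-type conditions. In particular, both
levels may be merely pseudomonotone. For Lipschitz pseudomonotone maps we prove
a polynomial complexity bound, with no error bound or sharpness assumption. We
also show that the Minty-type condition at the lower level, although sufficient
for convergence, allows no such bound: $2^{\Omega(\delta^{-1/4})}$ evaluations
can be necessary for accuracy $\delta$.
\end{abstract}

\section{Introduction}

This paper concerns the selection of a solution of a lower-level variational
inequality (VI) by means of an upper-level VI. Such nested, or hierarchical,
problems model equilibrium selection in games and networks
\cite{FPSL,SY}.

The usual approach is Tikhonov regularization, which adds a small multiple of
the upper-level map to the lower-level one. The methods of \cite{FPSL,LNRSS}
need a monotone plus upper level. Lampariello, Priori and Sagratella
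\cite[Theorem~1]{LPS} proved subsequential convergence when the two maps are
only monotone and Lipschitz continuous. They also bounded the work needed for
accuracy $\delta$ by roughly $\delta^{-9}$ \cite[Theorem~2]{LPS}. Later papers
obtained $O(\delta^{-2})$ for the dual gaps \cite{SY,MCF}, extensions to
monotone inclusions \cite{CMS}, and last-iterate estimates under a geometric
condition \cite{BCCH}. In these results both maps are monotone.

Much less is known without monotonicity. The extragradient methods of
\cite{AKM,TTLD} allow a pseudomonotone lower level, but require a strongly
monotone upper level. The gradient of a nonconvex function is allowed at the
upper level in \cite{SY}, if the lower level is monotone and weakly sharp.
Closest to our setting are \cite{DM,BCLSS}, where both levels are
pseudomonotone. These works reduce the problem to a sequence of penalized or
proximal problems involving the sum of the two levels. Such subproblems need not
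be pseudomonotone, and their solution is either taken as given or obtained under
further hypotheses.

We give a method that never adds the two maps and consists of evaluations and
projections onto explicit convex sets. It has the convergence property of
\cite[Theorem~1]{LPS} with neither monotonicity nor Lipschitz continuity. To our
knowledge, it also yields the first complexity bound for nested VIs with a
merely pseudomonotone upper level, whether the lower level is monotone or
pseudomonotone. A lower bound shows that the hypotheses for polynomial
complexity have to be stronger than those for convergence.

\section{Problem definition and motivation}

For a nonempty compact convex set $K\subseteq\RR^n$ and a continuous map
$\Psi:K\to\RR^n$, a \emph{solution} of VI$(\Psi,K)$ is a point $x\in K$ with
$\Psi(x)^\top(y-x)\ge0$ for all $y\in K$. A \emph{dual} (or Minty)
\emph{solution} is a point $x\in K$ with $\Psi(y)^\top(y-x)\ge0$ for all
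$y\in K$. The solution set SOL$(\Psi,K)$ is nonempty and compact, and it
contains every dual solution \cite[Sections~2.2 and~2.3]{FP}. The map $\Psi$ is
\emph{pseudomonotone} on $K$ if
\[
\Psi(x)^\top(y-x)\ge0\ \Longrightarrow\ \Psi(y)^\top(y-x)\ge0
\qquad\forall\,x,y\in K .
\]
In that case every solution is a dual solution.

Given $F,G:Y\to\RR^n$, write $S\triangleq\mathrm{SOL}(F,Y)$. The nested VI asks
for a point $x$ such that
\begin{equation}\label{eq:nested}
x\in S,\qquad G(x)^\top(y-x)\ge0\quad\forall\,y\in S .
\end{equation}
Our standing assumptions are the following.
\begin{itemize}
\item[(B1)] $G$ is continuous on $Y$, and some $x^*\in S$ satisfies
$G(y)^\top(y-x^*)\ge0$ for all $y\in S$.
\item[(B2)] $F$ is continuous on $Y$, and $F(y)^\top(y-x)\ge0$ for all $x\in S$
and $y\in Y$.
\item[(B3)] $Y\subseteq\RR^n$ is nonempty, convex and compact.
\end{itemize}
By (B2), $S$ is the set of dual solutions of VI$(F,Y)$, so it is convex.
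Conditions (B1) and (B2) hold whenever $F$ and $G$ are continuous and
pseudomonotone, and hence under the assumptions of \cite{LPS}. Outside $S$,
condition (B1) asks only for continuity.

An example shows why we abandon regularization. On the unit disc let
\[
F(x)=(x_2,-x_1),\qquad G(x)=(2-x_1,0).
\]
Here $F$ is monotone, and $G$ is pseudomonotone because it is a positive
multiple of a constant map. Let $\Phi=F+G/\tau$ with $\tau>3$. On the unit
circle the tangential component of $\Phi$ is at least $1-3/\tau>0$. So the only
solution of VI$(\Phi,Y)$ is the zero $x^\tau=(0,-2/\tau)$ of $\Phi$. But
$\Phi(x)^\top(x-x^\tau)=-x_1^2/\tau$. Thus for no $\tau>3$ does the regularized
problem have a dual solution, which is the property on which the standard
analysis of projection methods rests.

Our results are these.
\begin{itemize}
\item Under (B1)--(B3), all limit points of Algorithm~1 solve
\eqref{eq:nested} (Theorem~\ref{th:conv}).
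\item For Lipschitz pseudomonotone maps, accuracy $\delta$ in the error measures
of \cite[Theorem~2]{LPS} costs $O(\delta^{-2})$ evaluations of $G$ and
$O(\delta^{-8})$ evaluations of $F$. The latter number is $O(\delta^{-5})$ if
$F$ is monotone (Theorem~\ref{th:compl}).
\item If the Lipschitz map $F$ only satisfies (B2), the same task can require
$2^{\Omega(\delta^{-1/4})}$ evaluations, even for an affine monotone $G$
(Theorem~\ref{th:lower}).
\end{itemize}

\section{An inner--outer extragradient algorithm}

We write $P_K$ for the Euclidean projection onto a closed convex set $K$, and
$\BB(x,\rho)$ for a closed ball. Fix positive constants
\[
H\ge\max_{y\in Y}\|G(y)\|,\qquad R\ge\max_{y\in Y}\|F(y)\|,\qquad
D\ge\max_{v,y\in Y}\|v-y\| .
\]
As in \cite{LPS}, the upper-level error at $x\in Y$ is the one-sided gap
\[
U(x)\triangleq\max_{y\in S}G(x)^\top(x-y).
\]

The map $F$ enters the method only through a \emph{test} with parameters
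$\rho\in(0,D]$ and $m\in\mathbb N$. To test a point $s\in Y$, put
$X=Y\cap\BB(s,2\rho)$. Generate points $q^1,\dots,q^m\in X$ and vectors
$f^1,\dots,f^m$ by one of two rules.
\begin{itemize}
\item[(T1)] Start from $q^1=s$. Let $f^j=F(q^j)/\|F(q^j)\|$, with $f^j=0$ if
$F(q^j)=0$, and let $q^{j+1}=P_X(q^j-2\rho f^j/\sqrt m)$.
\item[(T2)] (For $F$ Lipschitz continuous with constant $L_F$.) Start from
$p^1=s$. Let $q^j=P_X(p^j-F(p^j)/L_F)$, $f^j=F(q^j)$ and
$p^{j+1}=P_X(p^j-f^j/L_F)$.
\end{itemize}
The \emph{cut} of the test is the affine function
\[
\ell(v)\triangleq\frac1m\sum_{j=1}^m (f^j)^\top(v-q^j).
\]
The point $s$ is \emph{accepted} if $\ell(\bar v)\le0$ for some
$\bar v\in Y\cap\BB(s,\rho)$, and \emph{rejected} otherwise.

\begin{proposition}\label{pr:test}
Let (B2) and (B3) hold. Then $\ell\le0$ on $S$. If $s$ is accepted, then for all
$y\in Y$
\[
\ell(y)\ge-\frac{2D}{\sqrt m}\quad\text{under (T1)},\qquad
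\ell(y)\ge-\frac{2L_F\rho D}{m}\quad\text{under (T2)}.
\]
\end{proposition}

\begin{proof}
Each $f^j$ is a nonnegative multiple of $F(q^j)$, so the first claim follows
from (B2).

Let $v\in X$. We apply Lemma~\ref{le:three} of the Appendix with $K=X$ and sum
over $j$. Under (T1) take $\tilde g=0$ and $g=2\rho f^j/\sqrt m$. This gives
\[
-2\rho\sqrt m\,\ell(v)\le\tfrac12\|s-v\|^2+2\rho^2\le4\rho^2 .
\]
Under (T2) take $\tilde g=F(p^j)/L_F$ and $g=f^j/L_F$. Since
$\|g-\tilde g\|\le\|p^j-q^j\|$, we get $-m\,\ell(v)/L_F\le2\rho^2$. Hence
$\ell\ge-\kappa$ on $X$, where $\kappa=2\rho/\sqrt m$ or $\kappa=2L_F\rho^2/m$,
respectively.

If $s$ is accepted and $y\in Y$, the point $v=\bar v+(\rho/D)(y-\bar v)$ lies in
$X$. Therefore $-\kappa\le\ell(v)\le(\rho/D)\,\ell(y)$.
\end{proof}

The method keeps a finite set $A$ of accepted points and a closed convex set $E$
with $S\subseteq E\subseteq Y$. They are updated by the following routine, whose
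inputs are a point $u\in\RR^n$ and a closed convex set $C\subseteq Y$.

\begin{quote}
$\Search(u,C)$: If $E\cap C=\emptyset$, report failure. Otherwise test
$s=P_{E\cap C}(u)$. If $s$ is accepted, add it to $A$ and return it. If it is
rejected, replace $E$ by $E\cap\{\ell\le0\}$ and repeat.
\end{quote}

By Proposition~\ref{pr:test} the inclusion $S\subseteq E$ is preserved. In
particular, $\Search(u,Y)$ cannot fail.

\begin{proposition}\label{pr:search}
A call of $\Search(u,C)$ makes at most $1+D\,(D+2\dist(u,Y))/\rho^2$ tests.
\end{proposition}

\begin{proof}
Let $s$ and $s'$ be consecutive trial points. Since $s$ was rejected and $s'$
satisfies its cut, $\|s'-s\|>\rho$. Moreover, $s$ is the projection of $u$ onto
a convex set that contains $s'$. Hence $\|s'-u\|^2\ge\|s-u\|^2+\rho^2$. All
these squared distances lie between $\dist(u,Y)^2$ and $(\dist(u,Y)+D)^2$.
\end{proof}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
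\textbf{Algorithm 1: Inner--Outer Extragradient Algorithm (IOEA)}

\smallskip
\textbf{Data:} $\varepsilon_i>0$, $\gamma_l>0$, $\rho_l\in(0,D]$,
$m_l\in\mathbb N$ for $i,l\ge0$; $\bar x\in Y$; $i\leftarrow0$.

\smallskip
For $l=0,1,\dots$ run the following \emph{cycle}, with
$(\varepsilon,\gamma,\rho,m)=(\varepsilon_i,\gamma_l,\rho_l,m_l)$.
\begin{itemize}
\item[(S.0)] Set $\alpha=\gamma\varepsilon/(D+\gamma H)$,
$N=\lceil35D^2/\alpha^2\rceil$, $A=\emptyset$, $E=Y$, and
$x^0=z^0=\Search(\bar x,Y)$. For $k=0,\dots,N-1$ perform (S.1)--(S.4).
\item[(S.1)] $v^k=\Search\big(x^k,\{v\in Y:G(x^k)^\top(x^k-v)\ge\varepsilon\}\big)$.

If this call fails, set $w^i=x^k$, $i\leftarrow i+1$, and end the cycle.
\item[(S.2)] $t^k=\Search\big(z^k-\tfrac1{16}\gamma G(x^k),\,Y\big)$.
\item[(S.3)] $y^k=P_{\conv A}(x^k-\gamma G(x^k))$,\quad
$x^{k+1}=P_{\conv A}(x^k-\gamma G(y^k))$.
\item[(S.4)] $\pi^k=\gamma G(y^k)+x^{k+1}-x^k$,\quad
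$z^{k+1}=P_E\big(z^k-\tfrac1{16}\pi^k\big)$.
\end{itemize}
\end{minipage}}
\medskip

We call a cycle \emph{productive} if it ends in (S.1). Since $S\subseteq E$, its
output satisfies
\begin{equation}\label{eq:output}
w^i\in\conv A,\qquad U(w^i)\le\varepsilon_i .
\end{equation}

Step (S.3) is the extragradient step \cite{Kor} for $G$ on the polytope
$\conv A$. Its analysis needs a comparison point that is a dual solution on a
set containing all the iterates. Such a point depends on the vertices that will
be accepted later. It need not lie in $E$ either, because a cut may remove
points accepted earlier. Steps (S.2) and (S.4) deal with this. Each vertex
belongs to $E$ until it is accepted and to $A$ from then on. The sequence
$\{z^k\}$ accounts for the first period, and the projection in (S.3) for the
second.

Several ingredients come from earlier work. Projecting a fixed point onto a
shrinking set is the device of \cite{SS}, and solving a VI on a growing polytope
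is simplicial decomposition \cite{LH}. The pair $(t^k,z^k)$ performs optimistic
mirror descent \cite{RS}. The cut is an accuracy certificate in the sense of
\cite{NOR}, and normalized steps are standard in quasiconvex minimization
\cite{HLS}. Tests that either separate a point from a convex set or accept it in
a weaker sense appear in \cite{DFFPS}. The problem of cuts that remove accepted
points is treated in \cite{KMJB} for separation oracles with inexact normals.

\section{Main convergence properties}

Both theorems of this section follow from one estimate, which uses no
monotonicity property of $G$.

\begin{proposition}\label{pr:key}
Let (B2) and (B3) hold. Consider a cycle that is not productive, and suppose
that
\begin{equation}\label{eq:step}
\gamma\|G(x)-G(y)\|\le\tfrac12\|x-y\|\quad\text{for all }x,y\in Y
\text{ with }\alpha\le\|x-y\|\le\gamma H .
\end{equation}
If $A$ is the set of accepted points at the end of the cycle, then
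\begin{equation}\label{eq:key}
\gamma\sum_{k=0}^{N-1}G(y^k)^\top(y^k-v)\le-\frac{D^2}4
\qquad\forall\,v\in\conv(A\cup S).
\end{equation}
\end{proposition}

\begin{proof}
Let $A_k$ and $E_k$ be the sets after step (S.2) of iteration $k$, and let
$a_k=\|x^k-y^k\|$. Since $x^k\in\conv A_k$, we have $a_k\le\gamma H$. Since
$v^k\in A_k$, the projection defining $y^k$ gives
$\gamma G(x^k)^\top(y^k-v^k)\le(x^k-y^k)^\top(y^k-v^k)\le a_kD$. Thus
\[
\gamma\varepsilon\le\gamma G(x^k)^\top(x^k-v^k)\le a_k(\gamma H+D),
\]
that is, $a_k\ge\alpha$. So \eqref{eq:step} applies to $x^k$ and $y^k$. By
nonexpansiveness, $\|x^{k+1}-y^k\|\le a_k/2$, and therefore
\begin{equation}\label{eq:hint}
\|\pi^k-\gamma G(x^k)\|\le\gamma\|G(y^k)-G(x^k)\|+\|x^{k+1}-y^k\|+a_k\le2a_k .
\end{equation}

Apply Lemma~\ref{le:three} with $K=\conv A_k$, $x=x^k$,
$\tilde g=\gamma G(x^k)$ and $g=\gamma G(y^k)$. For all $v\in\RR^n$,
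\begin{equation}\label{eq:eg}
\gamma G(y^k)^\top(y^k-v)\le(\pi^k)^\top(x^{k+1}-v)
+\tfrac12\|x^k-v\|^2-\tfrac12\|x^{k+1}-v\|^2-\tfrac38a_k^2 ,
\end{equation}
and moreover
\begin{equation}\label{eq:inner}
(\pi^k)^\top(x^{k+1}-v)\le0\qquad\forall\,v\in A_k .
\end{equation}

The point returned in (S.2) is $t^k=P_{E_k}(z^k-\gamma G(x^k)/16)$. We can
therefore apply the lemma again with $K=E_k$, $x=z^k$,
$\tilde g=\gamma G(x^k)/16$ and $g=\pi^k/16$. Using \eqref{eq:inner} at $t^k$
and then \eqref{eq:hint}, we obtain for all $v\in E_k$
\begin{equation}\label{eq:outer}
(\pi^k)^\top(x^{k+1}-v)\le(\pi^k)^\top(t^k-v)
\le8\|z^k-v\|^2-8\|z^{k+1}-v\|^2+\tfrac18a_k^2 .
\end{equation}

Now fix $v\in A\cup S$. Let $k_v$ be the first $k$ with $v\in A_k$, and let
$k_v=N$ if there is none. For $k<k_v$ we have $v\in E_k$. Indeed, either
$v\in S$, or $v$ belonged to $E$ when it was accepted in iteration $k_v$, and
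$E$ only shrinks. Summing \eqref{eq:outer} over $k<k_v$ and \eqref{eq:inner}
over $k\ge k_v$ gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^{N-1}(\pi^k)^\top(x^{k+1}-v)\le8D^2+\frac18\sum_{k=0}^{N-1}a_k^2 .
\end{equation}
The left side is affine in $v$, so \eqref{eq:sum} holds on $\conv(A\cup S)$.
Summing \eqref{eq:eg} and using $\sum_ka_k^2\ge N\alpha^2\ge35D^2$, we conclude
that
\[
\gamma\sum_{k=0}^{N-1}G(y^k)^\top(y^k-v)
\le\frac{17}2D^2-\frac14\sum_{k=0}^{N-1}a_k^2\le-\frac{D^2}4 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:conv}
Let (B1)--(B3) hold, and run IOEA with rule (T1). Suppose that
$\varepsilon_i\to0$, $\rho_l\to0$, $m_l\to\infty$, and that each of the numbers
$1,\frac12,\frac14,\dots$ occurs infinitely often in $\{\gamma_l\}$. Then the
sequence $\{w^i\}$ is infinite, and each of its limit points solves
\eqref{eq:nested}.
\end{theorem}

\begin{proof}
Every cycle is finite by Proposition~\ref{pr:search}. Let $A^{(l)}$ be the final
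set of accepted points of cycle $l$. We claim that
\begin{equation}\label{eq:near}
\max\{\dist(y,S):y\in\conv A^{(l)}\}\to0 .
\end{equation}
Since $S$ is convex, it suffices to consider $y\in A^{(l)}$. If the claim were
false, points $s^l\in A^{(l)}$ would converge along a subsequence to some
$\bar s\in Y\setminus S$. In particular, $F(\bar s)\ne0$. The points $q^j$ in
the test of $s^l$ lie within $2\rho_l$ of $s^l$. Hence $q^j\to\bar s$ and
$f^j\to F(\bar s)/\|F(\bar s)\|$, uniformly in $j$. Passing to the limit in
Proposition~\ref{pr:test} gives $F(\bar s)^\top(y-\bar s)\ge0$ for all $y\in Y$,
a contradiction.

By \eqref{eq:near}, (B1) and compactness,
\[
\nu_l\triangleq\max\Big\{0,\max_{y\in\conv A^{(l)}}G(y)^\top(x^*-y)\Big\}\to0 .
\]

Suppose that only finitely many cycles are productive. Then $\varepsilon$ is
eventually constant. By uniform continuity of $G$ there is a value
$\gamma=2^{-j}$ such that
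\[
\|G(x)-G(y)\|\le\frac{\varepsilon}{2(D+\gamma H)}=\frac{\alpha}{2\gamma}
\quad\text{whenever }\|x-y\|\le\gamma H .
\]
This implies \eqref{eq:step}. Infinitely many unproductive cycles use this pair
$(\varepsilon,\gamma)$, and they all have the same $N$. For each of them,
\eqref{eq:key} with $v=x^*$ gives $\gamma N\nu_l\ge D^2/4$. This contradicts
$\nu_l\to0$.

So $\{w^i\}$ is infinite. By \eqref{eq:output} and \eqref{eq:near}, each limit
point $\bar w$ lies in $S$ and satisfies $U(\bar w)\le0$.
\end{proof}

An admissible choice of stepsizes is $1;\,1,\frac12;\,1,\frac12,\frac14;\dots$
No modulus of continuity of $F$ or $G$ has to be known.

For the complexity analysis we measure the lower-level error by the natural
residual or by the dual gap,
\[
V(x)\triangleq\|P_Y(x-F(x))-x\|,\qquad
W(x)\triangleq\max_{y\in Y}F(y)^\top(x-y).
\]
These are the measures of \cite[Theorems~2 and~3]{LPS}, respectively. We assume
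that $Y$ contains a ball $\BB(c,r)$ with $r>0$. This loses no generality when
$Y$ is not a singleton. One can work in the affine hull of $Y$ and project $F$
and $G$ onto the parallel subspace, which changes neither the hypotheses nor
$S$, $U$, $V$ and $W$.

The output is a convex combination of accepted points, so we need a convex set
that contains them. For $\theta\ge0$ define
\[
Z(\rho,\theta)\triangleq\Big\{s\in Y:\
\min_{x\in Y\cap\BB(s,2\rho)}F(y)^\top(x-y)\le\theta\quad\forall\,y\in Y\Big\}.
\]
For fixed $y$ the conditions on the pair $(s,x)$ are jointly convex. Hence
$Z(\rho,\theta)$ is convex.

\begin{proposition}\label{pr:Z}
Let (B3) hold, and let $F$ be pseudomonotone and $L_F$-Lipschitz on $Y$. Every
point accepted under (T1) lies in $Z(\rho,\theta)$ for
\[
\theta=\frac{2D^2(R+L_FD)}{r\sqrt m}.
\]
If $F$ is monotone, every point accepted under (T2) lies in $Z(\rho,\theta)$ for
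$\theta=2L_F\rho D/m$.
\end{proposition}

\begin{proof}
Let $s$ be accepted and fix $y\in Y$. Under (T2), monotonicity and
Proposition~\ref{pr:test} give
$\frac1m\sum_jF(y)^\top(q^j-y)\le-\ell(y)\le\theta$. So some $q^j$ can serve as
$x$.

Under (T1) put $\lambda=2D/(r\sqrt m)$, so that $\theta=\lambda D(R+L_FD)$. If
$\lambda>1$, take $x=s$. If $F(q^j)=0$ for some $j$, then $q^j\in S$ and we take
$x=q^j$. In the remaining case all $f^j$ are unit vectors. The points
\[
\hat y^j=(1-\lambda)y+\lambda(c+rf^j)
\]
lie in $Y$ and satisfy $\|\hat y^j-y\|\le\lambda D$. By
Proposition~\ref{pr:test},
\[
\frac1m\sum_{j=1}^m(f^j)^\top(\hat y^j-q^j)
=\ell\big((1-\lambda)y+\lambda c\big)+\lambda r\ge0 .
\]
So $F(q^j)^\top(\hat y^j-q^j)\ge0$ for some $j$, and pseudomonotonicity gives
$F(\hat y^j)^\top(q^j-\hat y^j)\le0$. For this $j$,
\[
F(y)^\top(q^j-y)\le F(\hat y^j)^\top(\hat y^j-y)
+\big(F(y)-F(\hat y^j)\big)^\top(q^j-y)\le\lambda DR+\lambda L_FD^2=\theta .
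\qedhere
\]
\end{proof}

\begin{theorem}\label{th:compl}
Let (B3) hold. Let $F$ and $G$ be pseudomonotone and Lipschitz continuous on
$Y$, with constants $L_F\ge1$ and $L_G>0$. Given $\dup,\dlow\in(0,1)$, run the
first cycle of IOEA with $\varepsilon=\dup$, $\gamma=1/(2L_G)$ and one of the
choices
\begin{align*}
\text{(a)}\quad&\rho=\min\{D,\dlow/(4R)\},&\theta&=\dlow/2;\\
\text{(b)}\quad&\rho=\min\{D,\dlow/(24L_F)\},&\theta&=\dlow^2/(16L_F).
\end{align*}
Use (T1) with $m=\lceil(2D^2(R+L_FD)/(r\theta))^2\rceil$ or, if $F$ is monotone,
(T2) with $m=\lceil2L_F\rho D/\theta\rceil$.

Then the cycle is productive and $U(w^0)\le\dup$. Moreover, $W(w^0)\le\dlow$ in
case (a), and $V(w^0)\le\dlow$ in case (b). With
$N=\lceil35D^2(2L_GD+H)^2/\dup^2\rceil$, the cycle makes at most $2N$
evaluations of $G$ and at most
\begin{equation}\label{eq:count}
2m\,(2N+1)\Big(1+\frac{D(D+\gamma H)}{\rho^2}\Big)
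\end{equation}
evaluations of $F$. The order of \eqref{eq:count} is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
&(a) dual gap&(b) natural residual\\\hline
$F$ pseudomonotone&$O(\dup^{-2}\dlow^{-4})$&$O(\dup^{-2}\dlow^{-6})$\\
$F$ monotone&$O(\dup^{-2}\dlow^{-2})$&$O(\dup^{-2}\dlow^{-3})$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The choice of $\gamma$ gives \eqref{eq:step}. Suppose that the cycle is not
productive, and let $v$ solve VI$(G,\conv A)$ for the final set $A$. By
pseudomonotonicity, $G(y^k)^\top(y^k-v)\ge0$ for every $k$. This contradicts
\eqref{eq:key}.

So the cycle is productive, and \eqref{eq:output} gives $U(w^0)\le\dup$. By
Proposition~\ref{pr:Z} and convexity, $w^0\in\conv A\subseteq Z(\rho,\theta)$.
Lemma~\ref{le:res} of the Appendix then gives the bounds on $W(w^0)$ and
$V(w^0)$.

Each iteration evaluates $G$ at most twice. There are at most $2N+1$ calls of
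\Search, each with $\dist(u,Y)\le\gamma H/16$. Each test evaluates $F$ at most
$2m$ times. Now \eqref{eq:count} follows from Proposition~\ref{pr:search}.
\end{proof}

The constants depend only on $L_F$, $L_G$, $D$, $H$, $R$ and, under (T1), on
$r$. The dimension does not appear. We count evaluations of the two maps. The
remaining work consists of convex projection and feasibility problems, over
polytopes or over $Y$ intersected with a ball or with halfspaces. The number of
these problems, and of their vertices and halfspaces, is bounded by a constant
multiple of \eqref{eq:count}.

\section{A hard family of problems}

For a single VI with a Lipschitz map, condition (B2) is enough for the
extragradient method to reach $V\le\delta$ in $O(\delta^{-2})$ evaluations
\cite{DL}. By Theorem~\ref{th:conv} it is also enough for convergence in the
nested problem. Nevertheless it cannot replace pseudomonotonicity in
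Theorem~\ref{th:compl}, whatever method is used.

In this section a \emph{method} knows $Y$ and $G$. It chooses its evaluation
points for $F$, and its output, in $Y$. Each choice is a measurable function of
the previous values of $F$ and of a random seed.

\begin{theorem}\label{th:lower}
Let $d\ge2$ be an integer and $\delta=2^{-17}d^{-4}$. There are a compact convex
set $Y$, of diameter at most $15$ and containing a unit ball, and an affine
monotone map $G$ with $L_G=1$ and $H\le5$, with the following property. For
every method that makes at most $2^d-2$ evaluations, there is a $1$-Lipschitz
map $F$ satisfying (B2), with $R\le1$, for which the output $x$ has
\[
\max\{U(x),V(x)\}>\delta
\]
with probability at least $1/2$.
\end{theorem}

The construction embeds the zero-sum game in which the larger number wins. Games
of this kind are known to be hard for the double oracle algorithm \cite{ZS}. We
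combine the dyadic factorization of prefix sums \cite{DNPR} with the random
rotation argument for oracle lower bounds, as in \cite{CDHS}.

\begin{proof}
\emph{Step 1: the instances.} Let $M=2^d$. Let $\mathcal I$ be the family of the
$2M-2$ dyadic intervals properly contained in $\{0,\dots,M-1\}$. Each index lies
in exactly $d$ of them. For $1\le j\le M-1$, each of the sets $\{0,\dots,j-1\}$
and $\{j,\dots,M-1\}$ has a partition into at most $d$ members of $\mathcal I$.
Call these partitions $\mathcal I_j^-$ and $\mathcal I_j^+$, and put
$\mathcal I_0^-=\emptyset$.

An instance is specified by orthonormal vectors $e_I\in\RR^p$, $I\in\mathcal I$,
and a number $\zeta^*\in[-1,1]$. The dimension $p$ is fixed in Step~3. For
$0\le j\le M-1$ put
\[
a_j=\frac1{\sqrt d}\sum_{I\ni j}e_I,\qquad
b_j=\frac1{\sqrt d}\sum_{I\in\mathcal I_j^-}e_I,\qquad u_j=(a_j,b_j).
\]
Then $a_i^\top b_j$ equals $1/d$ if $i<j$, and $0$ otherwise. With the
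orthogonal skew map $\Omega(\xi_1,\xi_2)=(\xi_2,-\xi_1)$ on $\RR^p\times\RR^p$,
we have
\begin{equation}\label{eq:game}
\|u_j\|\le\sqrt2,\qquad(\Omega u_j)^\top u_i=\sign(j-i)/d .
\end{equation}

Write $x=(\xi,h,\zeta)\in\RR^{2p}\times\RR\times\RR$ with $\xi=(\xi_1,\xi_2)$,
and set
\[
Y=\{x:\|\xi\|\le4,\ |h|\le6,\ |\zeta|\le1\},\qquad G(x)=(-\Omega\xi,1,0).
\]
These do not depend on the instance and have the stated properties. Let
$c_j(x)=(\Omega u_j)^\top\xi-h$, with gradient $n_j=(\Omega u_j,-1,0)$, and let
\[
S^*=\{x\in Y:\ \zeta=\zeta^*,\ c_j(x)\le0\text{ for all }j\}.
\]
This set is nonempty, compact and convex. For $\sigma>0$ define
\[
J(x,\sigma)=\min\Big\{M-1,\ 1+\max\big(\{0\}\cup
\{\min I:\ I\in\mathcal I,\ e_I^\top\xi_1>\sigma\}\big)\Big\}.
\]
With $\sigma_0=1/(8d^{3/2})$ and $\eta=2^{-M-2}$, let
$F=(F_1+F_2)/(2^{14}d^3)$, where
\begin{align*}
F_1(x)&=\frac1{\sigma_0}\int_{\sigma_0}^{2\sigma_0}
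\big[c_{J(x,\sigma)}(x)\big]_+\,n_{J(x,\sigma)}\,\mathrm d\sigma,\\
F_2(x)&=\big(0,0,P_{[-\eta,\eta]}(\zeta-\zeta^*)\big)
+\big[\eta-|\zeta-\zeta^*|\big]_+\big(x-P_{S^*}(x)\big).
\end{align*}

Both maps vanish on $S^*$. Let $v\in S^*$ and $x\in Y\setminus S^*$. Since
$n_j^\top(x-v)\ge c_j(x)$, we have $F_1(x)^\top(x-v)\ge0$. The two terms of
$F_2(x)^\top(x-v)$ are nonnegative. The first is positive if
$\zeta\ne\zeta^*$, and the second is positive if $\zeta=\zeta^*$. Hence
$F(x)^\top(x-v)>0$. This shows that $S=S^*$ and gives the inequality in (B2).

Each map $[c_j]_+n_j$ is $3$-Lipschitz and has norm at most $21$ on $Y$. Let
$x,x'\in Y$ and $\sigma\ge\sigma_0$. If $J(x,\sigma)\ne J(x',\sigma)$, then
$\sigma$ lies between $e_I^\top\xi_1$ and $e_I^\top\xi_1'$ for some $I$ for
which one of these two numbers exceeds $\sigma_0$. There are at most
$32/\sigma_0^2$ such $I$. By the Cauchy--Schwarz inequality, these values of
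$\sigma$ form a set of measure at most $6\|x-x'\|/\sigma_0$. So $F_1$ is
Lipschitz with constant $3+42\cdot6/\sigma_0^2=3+16128\,d^3$. The map $F_2$ is
$17$-Lipschitz and has norm at most $16$. Therefore $F$ is $1$-Lipschitz and
$\|F\|\le1$ on $Y$.

\emph{Step 2: points that are not approximate solutions.} Let $x\in Y$ satisfy
\begin{equation}\label{eq:blind}
e_{\{M-1\}}^\top\xi_1\le\sigma_0,\qquad|\zeta-\zeta^*|\ge\eta ,
\end{equation}
and suppose that $U(x)\le\delta$. We show that $V(x)>\delta$.

Let $\bar\xi=\sum_i\lambda_iu_i$ be the projection of $\xi$ onto
$\conv\{u_0,\dots,u_{M-1}\}$, and let $\Delta=\|\xi-\bar\xi\|$. Put
$\xi'=4\Omega(\xi-\bar\xi)/\Delta$, or $\xi'=0$ if $\Delta=0$, and put
$h'=\max_j(\Omega u_j)^\top\xi'$. Then $|h'|\le4\sqrt2<6$, so
$y=(\xi',h',\zeta^*)$ lies in $S$. The projection property gives
$h'=(\Omega\bar\xi)^\top\xi'$. Therefore
\begin{equation}\label{eq:h}
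\frac1{4d}\ge U(x)\ge G(x)^\top(x-y)=h+(\Omega\xi)^\top\xi'-h'=h+4\Delta .
\end{equation}

Fix $\sigma\in[\sigma_0,2\sigma_0]$ and let $J=J(x,\sigma)$. By
\eqref{eq:blind}, the truncation at $M-1$ in the definition of $J$ has no
effect. Hence $e_I^\top\xi_1\le\sigma$ for all $I\in\mathcal I_J^+$, and
\[
\sum_{i\ge J}\lambda_i=\sqrt d\sum_{I\in\mathcal I_J^+}e_I^\top\bar\xi_1
\le\sqrt d\,\big(d\sigma+\sqrt d\,\Delta\big)\le\frac14+d\Delta .
\]
With \eqref{eq:game} and \eqref{eq:h} this yields
\[
c_J(x)\ge\frac1d\Big(1-2\sum_{i\ge J}\lambda_i\Big)-\sqrt2\,\Delta-h
\ge\frac1{2d}-(2+\sqrt2)\Delta-h\ge\frac1{4d}.
\]
The $h$-component of $F_2(x)$ vanishes by \eqref{eq:blind}. So the
$h$-component of $F(x)$ is at most $-2^{-16}d^{-4}=-2\delta$. Since $Y$ is a
product and $h\le1$ by \eqref{eq:h}, we get $V(x)\ge2\delta$.

\emph{Step 3: hiding the instance.} Draw $(e_I)$ uniformly among orthonormal
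families, and draw $\zeta^*$ independently and uniformly from $[-1,1]$. We may
assume that the method evaluates $F$ at $x^1,\dots,x^{M-2}$ and outputs
$x^{M-1}$. Call $x^k$ \emph{regular} if $|\zeta^k-\zeta^*|\ge\eta$ and
$e_I^\top\xi_1^k\le\sigma_0$ for all $I$ with $\min I\ge k$.

Consider an auxiliary run in which the $k$th answer is computed with two
changes. First, intervals with $\min I\ge k$ are ignored in the definition of
$J$. Second, $F_2$ is replaced by $(0,0,\eta)$ if $\zeta^k\ge\zeta^*$, and by
$(0,0,-\eta)$ otherwise. At a regular point the changes have no effect. So if
all points of the auxiliary run are regular, it coincides with the true run.

The $k$th auxiliary answer has $J\le k$, so it involves only vectors $e_I$ with
$\min I\le k$. Hence $x^k$ is determined by the seed, by $\zeta^*$, and by the
$e_I$ with $\min I<k$. Given these, every other $e_I$ is uniform on the unit
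sphere of a subspace of dimension at least $p-2M$. By Chebyshev's inequality,
$e_I^\top\xi_1^k>\sigma_0$ has probability at most $16/(\sigma_0^2(p-2M))$.
There are at most $2M^2$ pairs $(k,I)$. For $p=2M+128M^2/\sigma_0^2$ the total
probability is thus at most $1/4$.

Given the seed and all the $e_I$, the number $\zeta^k$ takes at most $2^{k-1}$
values as $\zeta^*$ varies. This makes fewer than $2^M$ values in all. The
probability that $\zeta^*$ is within $\eta$ of one of them is at most
$2^M\eta=1/4$.

So with probability at least $1/2$ all points are regular. The output then
satisfies \eqref{eq:blind}, and Step~2 applies. By Fubini's theorem, the same
probability bound holds for at least one fixed instance.
\end{proof}

The dimension of these instances grows exponentially with $d$, while all the
constants of Theorem~\ref{th:compl} stay bounded. Theorem~\ref{th:lower}
therefore excludes polynomial bounds that, like \eqref{eq:count}, do not depend
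on the dimension.

\section{Conclusions}

The subsequential convergence obtained in \cite{LPS} for monotone Lipschitz maps
can be achieved under continuity and the Minty-type conditions (B1) and (B2).
Pseudomonotonicity and Lipschitz continuity at both levels give polynomial
complexity. Weakening the lower-level hypothesis to (B2) makes the complexity
exponential in a power of $1/\delta$, although the lower-level problem alone
remains easy.

We do not claim that the exponents in Theorem~\ref{th:compl} are optimal. When
both maps are monotone, regularized extragradient methods \cite{SY,MCF} need
fewer evaluations for the dual gaps, and they store no points or cuts. We leave
open whether their rate can be attained for pseudomonotone maps, and whether the
dependence on $r$ can be removed.

\section*{Appendix}

The first lemma is the usual extragradient inequality (see \cite{Nem}), written
so that the comparison point may lie outside the feasible set.

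\begin{lemma}\label{le:three}
Let $K$ be nonempty, closed and convex, and let $x,g,\tilde g\in\RR^n$. Put
$y=P_K(x-\tilde g)$, $x^+=P_K(x-g)$ and $\pi=g+x^+-x$. Then for all $v\in\RR^n$
\[
g^\top(y-v)\le\pi^\top(x^+-v)+\tfrac12\|x-v\|^2-\tfrac12\|x^+-v\|^2
-\tfrac12\|x-y\|^2+\tfrac12\|g-\tilde g\|^2 .
\]
Moreover, $\pi^\top(x^+-v)\le0$ if $v\in K$.
\end{lemma}

\begin{proof}
The last claim is the projection property of $x^+$. For the first, add the
relations
\begin{align*}
g^\top(x^+-v)&=\pi^\top(x^+-v)
+\tfrac12\big(\|x-v\|^2-\|x^+-v\|^2-\|x-x^+\|^2\big),\\
\tilde g^\top(y-x^+)&\le(x-y)^\top(y-x^+)
=\tfrac12\big(\|x-x^+\|^2-\|x-y\|^2-\|y-x^+\|^2\big),\\
(g-\tilde g)^\top(y-x^+)&\le\tfrac12\|g-\tilde g\|^2+\tfrac12\|y-x^+\|^2 .
\end{align*}
The second of these is the projection property of $y$.
\end{proof}

The second lemma converts membership in $Z(\rho,\theta)$ into the error bounds
of Theorem~\ref{th:compl}.

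\begin{lemma}\label{le:res}
Let $F$ be $L_F$-Lipschitz on $Y$ with $L_F\ge1$, and let $s\in Z(\rho,\theta)$.
Then
\[
W(s)\le\theta+2R\rho,\qquad V(s)\le12L_F\rho+2\sqrt{L_F\theta}.
\]
\end{lemma}

\begin{proof}
The first bound follows from the definition of $Z(\rho,\theta)$ and the
Cauchy--Schwarz inequality.

For the second, let $\beta=1/(2L_F)$, $y=P_Y(s-\beta F(s))$ and $a=\|s-y\|$.
Choose $x\in Y\cap\BB(s,2\rho)$ with $F(y)^\top(x-y)\le\theta$. The projection
property and Lipschitz continuity give
\begin{align*}
\beta F(s)^\top(x-y)&\ge(s-y)^\top(x-y)\ge a^2-2\rho a,\\
\beta\big(F(y)-F(s)\big)^\top(x-y)&\ge-\tfrac12a(a+2\rho).
\end{align*}
Adding, we get $\beta\theta\ge a^2/2-3\rho a$, so that
$a\le6\rho+\sqrt{\theta/L_F}$. The function
$\beta\mapsto\|P_Y(s-\beta F(s))-s\|/\beta$ is nonincreasing on $(0,\infty)$
\cite[Lemma~1]{GB}. Since $\beta\le1$, it follows that $V(s)\le2L_Fa$.
\end{proof}

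\end{document}
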